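\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\cste}{\mathfrak C}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Keff}{K_{\mathrm{eff}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{Sharp Curvature-Adaptive Regret for\\ Multinomial Logistic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multinomial logistic bandits with $K$ outcomes and actions in $\R^d$. For finite action sets, Boudart, Gaillard and Rudi (2025) state the regret bound $\widetilde O(Rd\sqrt{KT/\kappa_*}+\kappa(R+\nu)d^2K^2)$. Here $R$ is the norm of the reward vector, $\kappa_*$ and $\kappa$ are the inverse curvatures at the optimum and in the worst case, and $\nu$ is inversely proportional to the smallest gap. We improve both terms and determine the optimal first term. With $N$ actions and a parameter of norm at most $S$, it is
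\[
R\sqrt{K_S\,d\,T\log N/\kappa_*},\qquad K_S=\min\{K,\;1+S^2/\log^2(e+S)\}.
\]
An efficient algorithm attains this rate, with $\log\log T$ added to $\log N$, without knowing $S$, $\kappa$ or $T$. A lower bound matches it up to a universal constant for all $N$ between $\mathrm{poly}(K_Sd)$ and $e^d$. In the second term, we replace $\kappa\nu d^2K^2$ by $\widetilde O(\nu_*K_Sd\log N)$, where $\nu_*\le\nu/2+2R$ is finite on every compact action set. We prove that this term is necessary up to logarithmic factors.
\end{abstract}

\section{Introduction}

In the multinomial logistic (MNL) bandit problem, a learner selects actions $x_1,x_2,\dots$ from a set $\X\subset\R^d$. The action $x_t$ produces one of $K$ outcomes, $y_t$, with law $\mu(\theta_*x_t)$. The function $\mu$ is the softmax and the matrix $\theta_*\in\R^{K\times d}$ is unknown. Outcome $k$ pays a known reward $\rho_k\ge0$, and performance is measured by
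\[
\Reg_T:=\sum_{t=1}^T\Big(\max_{x\in\X}\rho^\top\mu(\theta_*x)-\rho^\top\mu(\theta_*x_t)\Big).
\]
The model is due to \citet{amani}. It describes, for example, a recommender whose users can respond to an item in several ways of different value.

\paragraph{Related work}
For binary outcomes, the first regret bounds grew with the worst-case inverse curvature $\kappa$ \citep{filippi}, which is exponential in the norm bound $S$ on $\theta_*$. \citet{faury} moved $\kappa$ to a lower-order term. \citet{abeille} then obtained the optimal rate $d\sqrt{T/\kappa_*}$, where $\kappa_*$ is the inverse curvature at the best action. For $N$ fixed actions, \citet{mason} reduced this to $\sqrt{dT\log N/\kappa_*}$ by elimination and experimental design.

For $K$ outcomes, write $R=\|\rho\|_2$. The leading terms $Rd\sqrt{KT}$ of \citet{lee} and $RdK\sqrt T$ of \citet{zhang} are free of $\kappa$, and the second is attained efficiently. \citet{he} reduce the computational cost by sketching. \citet{zhang} raised the question of gaining a factor $1/\sqrt{\kappa_*}$ for general $K$. The closest work to ours is \citet{boudart}, whose main theorem states that, for finite $\X$ and with probability $1-2\delta$,
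\begin{equation}\label{eq:old}
\Reg_T\lesssim Rd\sqrt{KT/\kappa_*}\,\log(T/\delta)+\kappa(R+\nu)d^2K^2\log^2(T/\delta).
\end{equation}
The constant $\nu$, recalled in \eqref{eq:nu}, has the smallest positive gap in its denominator. They also state a lower bound of order $Rd\sqrt{KT/\kappa_*}$, which we discuss in Section~\ref{sec:compact}. The approach was later carried over to Markov decision processes \citep{boudartmdp}. To our knowledge, \eqref{eq:old} is the best published $\kappa_*$-dependent guarantee for MNL bandits.

\paragraph{Main contributions}
The dependence on the number of outcomes turns out to be governed by
\[
K_S:=\min\Big\{K,\ 1+\frac{S^2}{\log^2(e+S)}\Big\}.
\]
\begin{itemize}
\item Theorem~\ref{thm:upper} gives the leading term $R\sqrt{K_SdT\log N/\kappa_*}$, up to the dependence on $\delta$ and $\log\log T$. Its lower-order terms are linear in $d$, and $\kappa$ no longer multiplies the gap-dependent constant. Corollary~\ref{cor:compact} extends it to compact action sets. Together they improve every term of \eqref{eq:old}.
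\item Theorem~\ref{thm:lower} matches this leading term up to a universal constant, including the factors $\log N$ and $\log^2(e+S)$. In particular, the factor $\sqrt K$ is necessary exactly when $S\gtrsim\sqrt K\log K$.
\item Theorem~\ref{thm:price} shows that our gap-dependent term is necessary for any algorithm that adapts to $\kappa_*$. No gap-free bound of the kind known for $K=2$ can hold for $K=3$.
\end{itemize}
Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Setting&Reference&Leading term&Lower-order terms\\
\midrule
Binary&\citet{abeille}&$d\sqrt{T/\kappa_*}$&$\kappa d^2$\\
&\citet{mason}&$\sqrt{dT\log N/\kappa_*}$&$\kappa d^2\log N$\\
\midrule
Multinomial&\citet{lee}&$d\sqrt{KT}$&$\kappa d^2K^2$\\
&\citet{zhang}&$dK\sqrt T$&$\kappa d^2K^{3/2}$\\
&\citet{boudart}&$d\sqrt{KT/\kappa_*}$&$\kappa(1+\nu)d^2K^2$\\
&Theorem~\ref{thm:upper}&$\sqrt{K_SdT\log N/\kappa_*}$&$(\nu_*K_S+\kappa)d\log N+\kappa K_Sd$\\
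\midrule
Lower bounds&Theorems~\ref{thm:lower} and~\ref{thm:price}&$\sqrt{K_SdT\log N/\kappa_*}$&$\nu_*K_Sd\log N$\\
\bottomrule
\end{tabular}
\caption{Regret for $R=1$, omitting logarithms other than $\log N$. In our upper bound, $\log N$ can always be replaced by $d\log((2+S)T)$.}
\label{tab}
\end{table}

Our algorithm follows the phased elimination scheme of \citet[Chapter~22]{ls} and \citet{mason}, with two additions. The first is a sampling rule that turns the MNL model into an exact linear model, so that the parameter estimate has no bias. It combines inverse sampling \citep{haldane}, the multinomial--Poisson correspondence \citep{baker} and least squares on logits \citep{gsk}. The second is a matrix version of the theorem of \citet{kw}. It shows that a design of weight $O(K_Sd)$ suffices, although the parameter has dimension $Kd$.

For the lower bounds, we hide a codeword in one of about $K_S$ groups of actions. We show that it cannot be detected by a version of soft covering \citep{hv} that holds for all adaptive learners at once. Theorem~\ref{thm:price} also uses a safe action that competes with riskier ones. This idea appears with two arms in \citet{ye}, and related trade-offs appear in \citet{pareto}.

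\paragraph{Multinomial \textit{Logit} Bandits}
The assortment problem of \citet{agrawal} has a similar name. There the learner chooses which outcomes are available. Our results do not concern that model.

\section{Problem Formulation}

\paragraph{Notations}
Let $[K]=\{1,\dots,K\}$ and let $1_K$ be the all-ones vector. We have $\mu(z)_k=e^{z_k}/\sum_le^{z_l}$ and $\nabla\mu(z)=\mathrm{diag}(\mu(z))-\mu(z)\mu(z)^\top$. For $v\in\R^K$, put $\osc(v)=\max_kv_k-\min_kv_k$. The $k$-th row of a matrix $h$ is $h_k$. The symbol $\cste$ denotes a large universal constant, and $\lesssim$, $\gtrsim$, $\asymp$ hide only universal constants.

\paragraph{Framework}
The outcome law, mean reward, gap and reward variance of an action are
\[
p(x)=\mu(\theta_*x),\quad f(x)=\rho^\top p(x),\quad \Delta(x)=\max_{\X}f-f(x),\quad \sigma^2(x)=\rho^\top\nabla\mu(\theta_*x)\rho .
\]
Given the past and $x_t$, the outcome $y_t$ has law $p(x_t)$. The set of optimal actions is $\X_*$. For finite $\X$, the smallest positive gap is $\Delta_{\min}$.

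\paragraph{Problem-dependent constants}
Let $\sigma_*^2=\max_{x\in\X_*}\sigma^2(x)$. As in \citet{boudart},
\[
\kappa_*=\frac{R^2}{\sigma_*^2},\qquad \frac1\kappa=\min_{\|\theta\|_F\le S}\ \min_{x\in\X}\lambda_{K-1}(\nabla\mu(\theta x)),
\]
where $\lambda_{K-1}$ is the second smallest eigenvalue. Our bounds use $\kappa_0=1/\min_{x,k}p_k(x)$, which involves only the true parameter. The constant $\nu$ of \eqref{eq:old} and our replacement for it are
\begin{equation}\label{eq:nu}
\nu=\frac{2\max_{x,x'\in\X}|\sum_k\rho_k^2(p_k(x)-p_k(x'))|}{\Delta_{\min}},\qquad
\nu_*=\sup_{x\notin\X_*}\frac{(\sigma^2(x)-2\sigma_*^2)_+}{\Delta(x)},
\end{equation}
with $\sup\emptyset=0$. A nearly optimal action contributes to $\nu_*$ only if it is substantially noisier than the optimal ones.

The \emph{effective number of outcomes} of a compact set $\A\subseteq\X$ is
\[
\Keff(\A)=\min_{\emptyset\ne J\subseteq[K]}\big\{K-|J|+e^{\omega_J(\A)}\big\},\qquad
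\omega_J(\A)=\max_{k,l\in J}\ \max_{x,x'\in\A}\langle\theta_{*,k}-\theta_{*,l},x-x'\rangle .
\]
Thus a set of outcomes whose relative odds barely change over $\A$ counts as a single outcome. The quantity $\Keff(\A)$ is nondecreasing in $\A$ and equals $1$ for a singleton.

\paragraph{Assumptions}
\begin{itemize}
\item The set $\X$ is compact and is scaled so that $\max_{x\in\X}\|x\|_2=1$.
\item The vector $\rho\in\R^K_+$ is known and has range $B:=\osc(\rho)\in(0,R]$. If $B=0$ there is no regret.
\item The Euclidean (Frobenius) norm of the parameter satisfies $\|\theta_*\|_F\le S$.
\end{itemize}
If $S$ bounds only the operator norm, our upper bounds hold with $K$ in place of $K_S$. Centring the rows of $\theta_*$ changes no outcome law and does not increase the norm, so we do not impose it.

\begin{lemma}\label{lem:const}
\begin{enumerate}
\item[(i)] $K\le\kappa_0\le2\kappa$, $S\le\log(2\kappa)$, and $B^2/(2\kappa_0)\le\sigma^2(x)\le B^2/4$ for all $x\in\X$.
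\item[(ii)] $\nu_*<\infty$. If $\X$ is finite, then $\nu_*\le\nu/2+2R$. If $\rho$ takes two values, then $\nu_*\le B$.
\item[(iii)] $\Keff(\X)\lesssim K_S$.
\end{enumerate}
\end{lemma}

\paragraph{Additional Notations}
For $n\in(0,\infty)^K$, define the quadratic form
\[
Q_n(v)=\min_{c\in\R}\sum_kn_k(v_k-c)^2 .
\]
It is nondecreasing and homogeneous in $n$, and $Q_{\mu(z)}(v)=v^\top\nabla\mu(z)v$. The Fisher information of $x$ is the form $H_x(h)=Q_{p(x)}(hx)$ on $\R^{K\times d}$. We write $\preceq$ for the order on quadratic forms. We will often use that, coordinatewise,
\begin{equation}\label{eq:stable}
\osc(z-z')\le1/2\quad\Longrightarrow\quad\tfrac12\mu(z)\le\mu(z')\le2\mu(z).
\end{equation}

\section{Algorithm and Regret Analysis}

We first describe how a single action is explored, and then how these explorations are allocated. Until Section~\ref{sec:compact}, $\X$ has $N\ge2$ elements. Complete proofs are in the appendix.

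\subsection{Exploration Routine}

The routine repeats an action until each outcome has appeared a prescribed number of times. It measures the waiting times on an artificial random clock. Below, $\psi$ is the digamma function.

\begin{algorithm}[ht]
\caption{\textsc{Probe}$(z,n)$}\label{alg:probe}
\KwIn{action $z$, positive integers $n_1,\dots,n_K$}
Start a clock at $0$\;
\While{some outcome $k$ has appeared fewer than $n_k$ times}{
Advance the clock by an independent $\mathrm{Exp}(1)$ variable, play $z$ and observe $y$\;
If this is the $n_y$-th appearance of $y$, store the clock value as $\tau_y$\;}
\KwOut{$Y\in\R^K$ with $Y_k=\psi(n_k)-\log\tau_k$}
\end{algorithm}

\begin{lemma}\label{lem:probe}
The output of \textsc{Probe}$(z,n)$ is $Y_k=\log p_k(z)+\xi_k$, where the $\xi_k$ are independent and
\[
\E e^{s\xi_k}\le e^{3s^2/n_k}\qquad\text{for }|s|\le n_k/2 .
\]
The number $U$ of rounds it uses satisfies $\E e^{sU}\le K\exp(3s\max_kn_k/p_k(z))$ for $s=1/(2\kappa_0)$.
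\end{lemma}

Since $\log p(z)-\theta_*z$ is a multiple of $1_K$, probes $(z_i,n_i)$ with outputs $Y_i$ follow a linear model. We fit it by weighted least squares:
\begin{equation}\label{eq:wls}
\hat\theta\in\operatorname*{arg\,min}_{\theta\in\R^{K\times d}}\ \sum_iQ_{n_i}(Y_i-\theta z_i).
\end{equation}

\subsection{Learning Routine}

The next lemma bounds the cost of collecting, for all actions at once, as much information as one play of each would give.

\begin{lemma}\label{lem:design}
For every finite $\A\subseteq\X$, there are weights $w_z\ge0$ with $\sum_{z\in\A}w_z\le d\,\Keff(\A)$ such that $H_x\preceq\sum_{z\in\A}w_zH_z$ for all $x\in\A$.
\end{lemma}

The learner finds such weights without knowing $\Keff$. Given estimates $\hat p(x)$, let $\hat H_x(h)=Q_{\hat p(x)}(hx)$ and solve the semidefinite program
\begin{equation}\label{eq:sdp}
D=\min\Big\{\sum_{z\in\A}w_z:\ w\ge0,\ \hat H_x\preceq\sum_{z\in\A}w_z\hat H_z\ \text{ for all }x\in\A\Big\}.
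\end{equation}
To obtain a small support, draw $M=\lceil8D\log(2Kd)\rceil$ independent actions $z_1,\dots,z_M$ from $w/D$. Repeat the draw until
\begin{equation}\label{eq:round}
\hat H_x\preceq\frac{2D}M\sum_{i=1}^M\hat H_{z_i}\qquad\text{for all }x\in\A .
\end{equation}
Each draw succeeds with probability at least $1/2$ (Appendix~\ref{app:design}) and uses no rounds.

We also use a \emph{spanner} of $\A$. This is a subset $\mathcal B\subseteq\A$ of at most $3d$ actions such that each $x\in\A$ equals $\sum_{z\in\mathcal B}c_zz$ for some $\|c\|_2\le1$. A spanner always exists and can be computed in polynomial time \citep[Theorem~3.6]{bmv}. Finally, set
\[
\eps_\ell=B2^{-\ell},\qquad\lambda_\ell=\log\frac{4N(\ell+1)(\ell+2)}\delta,\qquad\lambda'_\ell=\lambda_\ell+2\log K .
\]

\begin{algorithm}[ht]
\caption{Elimination with probes}\label{alg:main}
\KwIn{finite action set $\X$, confidence level $\delta$}
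\textbf{Phase 0:} run \textsc{Probe}$(z,\lceil96\lambda_0'\rceil1_K)$ for each $z$ in a spanner of $\X$\;
Compute $\hat\theta_0$ by \eqref{eq:wls} and set $\A_1=\X$\;
\For{$\ell=1,2,\dots$}{
If $\A_\ell$ is a singleton, play its element forever\;
Set $\hat p(x)=\mu(\hat\theta_{\ell-1}x)$ and $\hat\sigma_\ell^2=\max_{x\in\A_\ell}Q_{\hat p(x)}(\rho)$\;
Set $r_\ell=\lceil96\lambda_\ell'(1+\hat\sigma_\ell/\eps_\ell)\rceil$ and $\bar n_\ell=192\lambda_\ell\hat\sigma_\ell^2/\eps_\ell^2$\;
Run \textsc{Probe}$(z,r_\ell1_K)$ for each $z$ in a spanner of $\A_\ell$\;
Compute $D$ and $z_1,\dots,z_M$ by \eqref{eq:sdp} and \eqref{eq:round} with $\A=\A_\ell$\;
Run \textsc{Probe}$(z_i,n_i)$ for $i\le M$, with $n_{ik}=\lceil2\bar n_\ell D\hat p_k(z_i)/M\rceil$\;
Compute $\hat\theta_\ell$ by \eqref{eq:wls} from the probes of this phase, and set $\hat f_\ell(x)=\rho^\top\mu(\hat\theta_\ell x)$\;
Set $\A_{\ell+1}=\{x\in\A_\ell:\hat f_\ell(x)\ge\max_{\A_\ell}\hat f_\ell-2\eps_\ell\}$\;}
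\end{algorithm}

A round of a probe takes $O(1)$ operations. The remaining work takes expected time $\mathrm{poly}(N,K,d)$ per phase, since any feasible point of \eqref{eq:sdp} within a constant factor of the optimum suffices. On the event of Theorem~\ref{thm:upper}, phase $\ell$ lasts at least $\bar n_\ell\gtrsim4^\ell/\kappa_0$ rounds, so there are $O(\log(\kappa_0T))$ phases.

\subsection{Regret analysis}

Define
\[
\Lambda=\log\frac{N\log(eT)}\delta,\qquad W=B\kappa_0d\,\big(\Lambda+K_S\log(Kd)\big)\log\kappa_0 .
\]

\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies, for all $T\ge1$,
\[
\Reg_T\lesssim\min\bigg\{R\sqrt{\frac{K_Sd\Lambda T}{\kappa_*}},\ \frac{R^2K_Sd\Lambda}{\kappa_*\Delta_{\min}}\bigg\}+\nu_*K_Sd\Lambda\log\kappa_0+W .
\]
\end{theorem}

The algorithm does not use $S$, so one may take $S=\|\theta_*\|_F$. The proof also gives the bound with $\nu_*$ replaced by $0$ and $R^2/\kappa_*$ replaced by $\max_x\sigma^2(x)\le B^2/4$. A large $\nu_*$ therefore never makes the regret exceed $O(B\sqrt{K_Sd\Lambda T}+W)$.

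The lower bounds hold in the range
\begin{equation}\label{eq:range}
K\ge3,\qquad S\ge1,\qquad\cste\log(K_Sd)\le\log N\le d .
\end{equation}
For each such $(K,S,d,N)$, Appendix~\ref{app:lower} constructs a reward vector $\rho\in\{0,\frac12,1\}^K$ and a set $\X$ of at most $N$ unit vectors. Both theorems below refer to this pair. The construction also has a parameter $b\in[0,S/4]$ that sets the order $\bar\kappa(b)$ of $\kappa_*$. The function $\bar\kappa$ is continuous, with $\bar\kappa(0)\le K^2$ and $\bar\kappa(S/4)\gtrsim e^{S/5}$, so exponentially large values of $\kappa_*$ are covered. Write
\[
\D=K_Sd\log N .
\]

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range}. Let $b\in[0,S/4]$ and $T\ge\cste\bar\kappa(b)\D^2$. For every algorithm, there is $\theta_*$ with $\|\theta_*\|_F\le S$, $\nu_*=0$ and $\kappa_*\asymp\bar\kappa(b)$ such that
\[
\Reg_T\gtrsim R\sqrt{\frac{K_Sd\,T\log N}{\kappa_*}},
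\]
both in expectation and with probability at least a positive universal constant.
\end{theorem}

For constant $\delta$, this matches the leading term of Theorem~\ref{thm:upper} whenever $\log\log T\lesssim\log N$. The next result concerns the second term. It applies even to algorithms that lose a factor exponential in $S$ in the first term.

\begin{theorem}\label{thm:price}
Assume \eqref{eq:range}, $S\ge\cste\log K$ and $T\ge e^S\D^2$. Suppose that an algorithm and a number $A\ge0$ satisfy
\[
\E\,\Reg_T\le e^{S/25}R\sqrt{\D T/\kappa_*}+A\nu_*\qquad\text{whenever }\|\theta_*\|_F\le S .
\]
Then $A\gtrsim K_Sd\log N$.
\end{theorem}

Consequently, even for $K=3$, no algorithm has expected regret at most
\[
\mathrm{poly}(d,S,\log T)\,R\sqrt{T/\kappa_*}+R\,\mathrm{poly}(\kappa,d,S,\log T)
\]
on all instances. To see this, fix $d$ and $N$, and let $S\to\infty$ with $T=e^{CS}$. In our construction $\kappa,\kappa_*\lesssim e^{2S}$. For a large enough constant $C$, such a bound would therefore satisfy the hypothesis of Theorem~\ref{thm:price} with $A=0$.

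\subsubsection{Confidence Intervals}

Call $\theta$ \emph{accurate on $\A$} if $\osc((\theta-\theta_*)x)\le1/2$ for all $x\in\A$. Let $\sigma_\ell=\max_{x\in\A_\ell}\sigma(x)$, and let $T_\ell$ be the length of phase $\ell$.

\begin{lemma}\label{lem:phase}
With probability at least $1-\delta$, we have $T_0\lesssim\kappa_0d\lambda_0'$ and the following holds in each phase $\ell\ge1$ with $|\A_\ell|\ge2$. The estimate $\hat\theta_\ell$ is accurate on $\A_\ell$, $|\hat f_\ell-f|\le\eps_\ell$ on $\A_\ell$, and
\[
T_\ell\lesssim d\lambda_\ell\Keff(\A_\ell)\frac{\sigma_\ell^2}{\eps_\ell^2}+\kappa_0d\lambda_\ell'\Big(1+\frac{\sigma_\ell}{\eps_\ell}\Big)+\kappa_0dK_S\log(Kd)\log K .
\]
\end{lemma}

\subsubsection{Proof Sketch of Theorem~\ref{thm:upper}}

Actions played in phase $\ell$ have gap at most $8\eps_\ell$. By Lemma~\ref{lem:phase}, the main cost of the phase is $K_Sd\Lambda\sigma_\ell^2/\eps_\ell$. The definition of $\nu_*$ gives $\sigma_\ell^2\le2\sigma_*^2+8\nu_*\eps_\ell$. The first part sums geometrically and yields the leading term. The second part matters only during $O(\log\kappa_0)$ phases, because all reward variances lie within a factor $\kappa_0$ of each other. The remaining terms of Lemma~\ref{lem:phase} give $W$.

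\subsection{Large and infinite action sets}\label{sec:compact}

When $S$ and $T$ are known, we can run Algorithm~\ref{alg:main} on a net.

\begin{corollary}\label{cor:compact}
Let $\X$ be compact. Run Algorithm~\ref{alg:main} on a maximal $1/(ST)$-separated subset of $\X$, and redefine $\Lambda=d\log((2+S)T)+\log(1/\delta)$, also in $W$. With probability at least $1-\delta$,
\[
\Reg_T\lesssim R\sqrt{K_Sd\Lambda T/\kappa_*}+\nu_*K_Sd\Lambda\log\kappa_0+W .
\]
Moreover, there is $u_0>0$, depending only on $(\X,\rho,\theta_*)$, such that on the same event
\[
\Reg_T\lesssim R\sqrt{\Keff(\X_*)\,d\Lambda T/\kappa_*}+B^2K_Sd\Lambda/u_0+W .
\]
\end{corollary}

If the best action is unique, then $\Keff(\X_*)=1$. The long-run rate is then the binary one, $Rd\sqrt{T\log T/\kappa_*}$, for every $K$ and $S$. Note that the net may have size exponential in $d$.

\paragraph{Comparison with \eqref{eq:old}}
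That bound is trivial for $T<\kappa Kd$. For larger $T$, put $L=\log(T/\delta)$. Lemma~\ref{lem:const} and Corollary~\ref{cor:compact} give, for every finite $\X$,
\[
\Reg_T\lesssim Rd\sqrt{K_STL/\kappa_*}+\nu K_Sd^2L^2+R\kappa d(d+K_S)L^2 .
\]
This improves \eqref{eq:old} term by term. Our argument does not depend on the proof of \eqref{eq:old}. Step~4 of that proof uses $e_1e_1^\top\preceq1_K1_K^\top/K$, which fails for $K\ge2$.

\paragraph{Comparison with the earlier lower bound}
The instances used by \citet{boudart} for the bound $Rd\sqrt{KT/\kappa_*}$ have $\|\theta_*\|_F\le1$ and two reward values. Fix $d$ and take $T=K^4$, $\delta=1/T$. On these instances, Corollary~\ref{cor:compact} gives expected regret $O(Rd\sqrt{T\log K/\kappa_*})$, so they cannot force a factor $\sqrt K$. The discrepancy comes from Step~3 of their proof. There, flipping a coordinate of the normalised matrix changes it by order $\eps\sqrt K$, but the change is bounded by $2\eps$. Theorem~\ref{thm:lower} with $\log N=d$ does establish a lower bound of the announced order, on another action set, when $S\gtrsim\sqrt K\log K$.

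\section{Conclusion}

In the range \eqref{eq:range}, the optimal curvature-adaptive leading term for MNL bandits is $R\sqrt{K_SdT\log N/\kappa_*}$, up to a $\log\log T$ added to $\log N$. Attaining it costs an additional $\nu_*K_Sd\log N$, up to logarithmic factors. We do not claim that the burn-in term $W$ is optimal. Our probes repeat an action, so the method needs a fixed action set, and we leave changing action sets open.

\appendix
\begin{center}\Large APPENDIX\end{center}

Appendix~\ref{app:const} treats the problem-dependent constants, Appendix~\ref{app:upper} the upper bounds, and Appendix~\ref{app:lower} the lower bounds.

\section{Bounds on the Constants}\label{app:const}

\begin{proof}[Proof of Lemma~\ref{lem:const}]
(i) The inequality $\kappa_0\ge K$ is immediate. The Rayleigh quotient of $e_k-1_K/K$ gives
\[
\lambda_{K-1}(\nabla\mu(z))\le\frac{\mu(z)_k}{1-1/K}\le2\mu(z)_k .
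\]
Taking $z=\theta_*x$ gives $\kappa_0\le2\kappa$. Now take a unit action $x$ and a matrix $\theta$ whose only nonzero rows are $\pm Sx/\sqrt2$. One outcome then has probability at most $e^{-\sqrt2S}$, so $S\le\log(2\kappa)$. Keeping only the two extreme rewards in $\sum_kp_k(x)(\rho_k-f(x))^2$ gives $\sigma^2(x)\ge B^2/(2\kappa_0)$. The upper bound holds for any variable of range $B$.

(ii) The set $\{x:\sigma^2(x)\ge2\sigma_*^2\}$ is compact and disjoint from $\X_*$. So $\Delta$ is bounded away from zero on it, and $\nu_*<\infty$. For finite $\X$, $x\notin\X_*$ and $x_*\in\X_*$,
\[
\sigma^2(x)-\sigma^2(x_*)=\sum_k\rho_k^2(p_k(x)-p_k(x_*))+\Delta(x)(f(x)+f(x_*))\le(\nu/2+2R)\Delta(x).
\]
If $\rho$ takes two values, then $\sigma^2=(\max_k\rho_k-f)(f-\min_k\rho_k)$, which is $B$-Lipschitz in $f$.

(iii) A singleton $J$ gives $\Keff(\X)\le K$. Next let $a=\frac14\log(e+S)$ and $J=\{k:\|\theta_{*,k}\|_2\le a\}$. Then $K-|J|\le S^2/a^2$, which suffices if $J$ is empty. Otherwise $\omega_J(\X)\le4a$, and
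\[
\Keff(\X)\le\frac{16S^2}{\log^2(e+S)}+e+S\lesssim1+\frac{S^2}{\log^2(e+S)}.\qedhere
\]
\end{proof}

\section{Analysis of Algorithm~\ref{alg:main}}\label{app:upper}

\subsection{Exploration Routine}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Imagine playing $z$ forever, and write $p_k=p_k(z)$. The clock values form a unit-rate Poisson process, marked by independent outcomes. The appearances of the different outcomes therefore form independent Poisson processes of rates $p_k$. Hence the variables $p_k\tau_k$ are independent with laws $\mathrm{Gamma}(n_k,1)$, and $\xi_k=\psi(n_k)-\log(p_k\tau_k)$. For $|s|\le n_k/2$, Taylor's formula gives
\[
\log\E e^{s\xi_k}=s\psi(n_k)+\log\frac{\Gamma(n_k-s)}{\Gamma(n_k)}\le\frac{s^2}2\psi'(n_k/2)\le\frac{3s^2}{n_k}.
\]
We used that $\psi'(u)=\sum_{j\ge0}(u+j)^{-2}$ is decreasing and at most $1/u+1/u^2$.

We have $U=\max_kU_k$, where $U_k$ is a sum of $n_k$ independent geometric variables of mean $1/p_k$. Each of them is stochastically dominated by $1+\mathrm{Exp}(1)/p_k$. For $0\le s\le p_k/2$, its moment generating function is thus at most $e^s/(1-s/p_k)\le e^{3s/p_k}$. We conclude with $e^{sU}\le\sum_ke^{sU_k}$.
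\end{proof}

\subsection{Proof of Lemma~\ref{lem:design}}\label{app:design}

We may assume that $\A$ spans $\R^d$, since otherwise we work in its span. Let $J$ attain the minimum in $\Keff(\A)$, and put $\omega=\omega_J(\A)$.

\step{Step 1: Splitting the parameter space.}
Fix $x^\circ\in\A$. Let $\bar p=p(x^\circ)$ and $a(x)=\min_{k\in J}p_k(x)/\bar p_k$. By the definition of $\omega$,
\[
a(x)\bar p_k\le p_k(x)\le e^\omega a(x)\bar p_k\qquad(k\in J,\ x\in\A).
\]
Adding one vector to all rows of $h$ leaves $H_x(h)$ unchanged. It therefore suffices to work on $E=\{h:\sum_{k\in J}\bar p_kh_k=0\}$. Write $E=E_0\oplus E_1$, where the rows outside $J$ vanish in $E_0$ and the rows in $J$ vanish in $E_1$. Then $\dim E_1=d(K-|J|)$. For $h\in E_0$,
\begin{equation}\label{eq:light}
a(x)\sum_{k\in J}\bar p_k\langle h_k,x\rangle^2\le H_x(h)\le e^\omega a(x)\sum_{k\in J}\bar p_k\langle h_k,x\rangle^2 .
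\end{equation}
For the upper bound, take $c=0$ in the definition of $Q_{p(x)}$. For the lower bound, drop the terms outside $J$ and decrease the other weights to $a(x)\bar p_k$. The minimising $c$ is then $0$.

\step{Step 2: Choosing the design.}
For a distribution $\pi$ on $\A$, let $V_\pi=\sum_x\pi_xa(x)xx^\top$ and $H_\pi=\sum_x\pi_xH_x$. If $V_\pi\succ0$, then $H_\pi$ is positive definite on $E$. For such $\pi$, define
\[
\Phi(\pi)=e^\omega\log\det V_\pi+\log\det(H_\pi|_E)-\log\det(H_\pi|_{E_0}),
\]
where a determinant in dimension zero equals $1$. By Fischer's inequality, the last two terms sum to at most $\log\det(H_\pi|_{E_1})$, which is bounded above. So $\Phi\to-\infty$ as $\det V_\pi\to0$, and $\Phi$ has a maximiser $\pi$.

Let $E'$ be the $H_\pi$-orthogonal complement of $E_0$ in $E$, with an $H_\pi$-orthonormal basis $(b_i)$. Differentiating gives $\partial\Phi/\partial\pi_x=\phi_0(x)+\phi_1(x)$, where
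\[
\phi_0(x)=e^\omega a(x)\,x^\top V_\pi^{-1}x,\qquad\phi_1(x)=\sum_iH_x(b_i).
\]
The $\pi$-average of $\phi_0+\phi_1$ is $de^\omega+\dim E'=d\Keff(\A)$. Moving $\pi$ towards the point mass at $x$ cannot increase $\Phi$. Hence $\phi_0(x)+\phi_1(x)\le d\Keff(\A)$ for every $x\in\A$.

\step{Step 3: Domination.}
Write $h=h^0+h^1$ with $h^0\in E_0$ and $h^1\in E'$. By Cauchy--Schwarz and both sides of \eqref{eq:light},
\[
H_x(h^0)\le\phi_0(x)\sum_{k\in J}\bar p_k\langle h_k^0,V_\pi h^0_k\rangle\le\phi_0(x)H_\pi(h^0).
\]
Also $H_x(h^1)\le\phi_1(x)H_\pi(h^1)$, because the trace bounds the largest eigenvalue. Since $\sqrt{H_x}$ is a seminorm and $H_\pi(h)=H_\pi(h^0)+H_\pi(h^1)$, Cauchy--Schwarz gives
\[
H_x(h)\le(\phi_0(x)+\phi_1(x))H_\pi(h).
\]
The weights $w=d\Keff(\A)\pi$ have the required property.\qed

\paragraph{Rounding}
If $|\A|\ge2$, some $\hat H_x$ is nonzero. Testing the constraint in \eqref{eq:sdp} at an action maximising $\hat H_x(h)>0$ shows that $D\ge1$. Normalise the forms so that $\sum_zw_z\hat H_z$ is the identity on its range. The sampled matrices then lie between $0$ and $I$ and have mean $I/D$. By the matrix Chernoff bound \citep{tropp}, the smallest eigenvalue of their sum is below $M/(2D)$ with probability at most $Kd\,e^{-M/(8D)}\le1/2$. Otherwise \eqref{eq:round} holds.

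\subsection{Proof of Lemma~\ref{lem:phase}}

Condition on the history at the start of phase $\ell$ and on its design. The probes $(z_i,n_i)$ of the phase, including the spanner probes, are then fixed, and their results are independent. For $\ell\ge1$, assume that $\hat\theta_{\ell-1}$ is accurate on $\A_\ell$. For $\ell=0$, put $\A_0=\X$ and $r_0=\lceil96\lambda_0'\rceil$. Define
\[
G(h)=\sum_iQ_{n_i}(hz_i).
\]
The spanner property and Cauchy--Schwarz give $Q_{1_K}(hx)\le\sum_{z\in\mathcal B}Q_{1_K}(hz)$. As $\osc(v)^2\le2Q_{1_K}(v)$, we obtain
\begin{equation}\label{eq:osc}
\osc(hx)^2\le2G(h)/r_\ell\qquad(x\in\A_\ell).
\end{equation}

\step{Step 1: Linear functionals.}
Let $L$ be a fixed linear functional with $L(h)^2\le vG(h)$ for all $h$, and let $0<\lambda\le r_\ell/3$. We claim that
\begin{equation}\label{eq:conc}
\pr\big(|L(\hat\theta_\ell-\theta_*)|>\sqrt{12v\lambda}\big)\le2e^{-\lambda}.
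\end{equation}
Using the bilinear form of $G$, write $L=G(u,\cdot)$ with $G(u)\le v$. Let $b_{ik}$ be $(uz_i)_k$ minus the $n_i$-weighted mean of $uz_i$. The normal equations of \eqref{eq:wls} give
\[
L(\hat\theta_\ell-\theta_*)=\sum_{i,k}n_{ik}b_{ik}\xi_{ik}.
\]
We have $\sum_{i,k}n_{ik}b_{ik}^2=G(u)\le v$, and $|b_{ik}|\le\sqrt{2v/r_\ell}$ by \eqref{eq:osc}. For $s=\pm\sqrt{\lambda/(3v)}$, it follows that $|sb_{ik}|\le1/2$. By Lemma~\ref{lem:probe}, the moment generating function of the sum at $s$ is at most $e^{3s^2v}=e^\lambda$. Markov's inequality proves \eqref{eq:conc}.

\step{Step 2: Logits.}
Apply \eqref{eq:conc} to $L(h)=(hx)_k-(hx)_l$ with $v=2/r_\ell$ and $\lambda=\lambda_\ell'$. Take a union bound over $x$ and $k<l$. Except with probability $Ne^{-\lambda_\ell}$,
\begin{equation}\label{eq:logit}
\osc((\hat\theta_\ell-\theta_*)x)^2\le24\lambda_\ell'/r_\ell\le1/4\qquad(x\in\A_\ell).
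\end{equation}
In particular, $\hat\theta_\ell$ is accurate on $\A_\ell$.

\step{Step 3: Rewards, for $\ell\ge1$.}
By \eqref{eq:stable}, $\hat p(x)$, $\hat H_x$ and $\hat\sigma_\ell^2$ are within a factor $2$ of $p(x)$, $H_x$ and $\sigma_\ell^2$. By \eqref{eq:round}, $\bar n_\ell\hat H_x\preceq G$. So the functional $L_x(h)=\rho^\top\nabla\mu(\theta_*x)hx$ satisfies
\[
L_x(h)^2\le\sigma^2(x)H_x(h)\le4\hat\sigma_\ell^2G(h)/\bar n_\ell .
\]
By \eqref{eq:conc}, $|L_x(\hat\theta_\ell-\theta_*)|\le\eps_\ell/2$ for all $x\in\A_\ell$, except with probability $2Ne^{-\lambda_\ell}$.

To bound the remainder, put $v=(\hat\theta_\ell-\theta_*)x$ and $\varphi(t)=\rho^\top\mu(\theta_*x+tv)$. Let $\E_t$ denote averaging over outcomes with law $\mu(\theta_*x+tv)$. For $t\in[0,1]$, by \eqref{eq:logit} and \eqref{eq:stable}, the reward variance under $\E_t$ is at most $2\sigma^2(x)\le4\hat\sigma_\ell^2$. Therefore
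\[
|\varphi''(t)|=\big|\E_t[(\rho-\E_t\rho)(v-\E_tv)^2]\big|\le2\hat\sigma_\ell\,\osc(v)^2\le48\hat\sigma_\ell\lambda_\ell'/r_\ell\le\eps_\ell/2 .
\]
Since $\varphi'(0)=L_x(\hat\theta_\ell-\theta_*)$, Taylor's formula gives $|\hat f_\ell(x)-f(x)|\le\eps_\ell$.

\step{Step 4: Length of the phase.}
There are at most $M+3d$ probes, with $M=0$ in phase $0$. By Lemma~\ref{lem:probe} and Markov's inequality, except with probability $e^{-\lambda_\ell}$,
\[
T_\ell\le3\sum_i\max_k\frac{n_{ik}}{p_k(z_i)}+2\kappa_0\big((M+3d)\log K+\lambda_\ell\big).
\]
The spanner probes contribute at most $3dr_\ell\kappa_0$ to the sum. The design probes contribute at most $4\bar n_\ell D+M\kappa_0$. Four times the weights of Lemma~\ref{lem:design} are feasible in \eqref{eq:sdp}. So $D\le4d\Keff(\A_\ell)$ and $M\lesssim dK_S\log(Kd)$. This gives the stated bounds on $T_\ell$.

The conditional failure probability of phase $\ell$ is at most $4Ne^{-\lambda_\ell}=\delta/((\ell+1)(\ell+2))$. Step~2 supplies the accuracy needed in the next phase. Induction and summation over $\ell\ge0$ complete the proof.\qed

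\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:compact}}

Suppose the algorithm runs on a set $\X'\subseteq\X$ of $N$ actions whose best element $x^\dagger$ has gap at most $B/T$. For Theorem~\ref{thm:upper}, $\X'=\X$ and this holds for all $T$. We work on the event of Lemma~\ref{lem:phase}. Put
\[
\X_u=\{x\in\X:\Delta(x)\le u\},\qquad V(u)=\Keff(\X_u)\max_{x\in\X_u}\sigma^2(x).
\]

\step{Step 1: Elimination.}
Since $|\hat f_\ell-f|\le\eps_\ell$, the action $x^\dagger$ is never removed. Every survivor of phase $\ell$ has mean within $4\eps_\ell$ of $f(x^\dagger)$. Hence $\Delta\le8\eps_\ell+\Delta(x^\dagger)$ on $\A_\ell$ for all $\ell\ge1$.

Fix $\eps\ge B/T$. The phases with $\eps_\ell<\eps$, together with the rounds in which only $x^\dagger$ remains, cost at most $9T\eps$. They cost nothing if $\X'=\X$ and $8\eps\le\Delta_{\min}$. Every other phase has $\ell\le\log_2T$, so $\lambda_\ell\lesssim\Lambda$, and it satisfies $\A_\ell\subseteq\X_{9\eps_\ell}$.

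\step{Step 2: Summing over phases.}
By Lemma~\ref{lem:phase}, the regret of such a phase is at most a constant times
\[
d\lambda_\ell\Keff(\A_\ell)\frac{\sigma_\ell^2}{\eps_\ell}+\kappa_0d\lambda_\ell'\sigma_\ell+\eps_\ell\kappa_0d\big(\lambda_\ell'+K_S\log(Kd)\log K\big).
\]
The third terms and phase $0$ sum to $O(W)$. For the second term, Lemma~\ref{lem:const} gives $\lambda_\ell'\le2\kappa_0\lambda_\ell$ and $\sigma_\ell\ge B/\kappa_0$. It is therefore at most twice the first term once $\eps_\ell\le B\kappa_0^{-3}$. There are $O(\log\kappa_0)$ earlier phases, and their second terms sum to $O(W)$. Thus
\begin{equation}\label{eq:master}
\Reg_T\le9T\eps+\cste d\Lambda\sum_{\ell\ge1:\ \eps_\ell\ge\eps}\frac{V(9\eps_\ell)}{\eps_\ell}+\cste W .
\end{equation}

\step{Step 3: Proof of Theorem~\ref{thm:upper}.}
We have $V(9\eps_\ell)\lesssim K_S\min\{B^2,\sigma_*^2+\nu_*\eps_\ell\}$. Split the sum in \eqref{eq:master} into three parts.
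\begin{itemize}
\item The terms with $\nu_*\eps_\ell\le\sigma_*^2$ sum to $O(K_S\sigma_*^2/\eps)$.
\item The terms with $\nu_*\eps_\ell\ge B^2$ sum to $O(K_S\nu_*)$.
\item Each remaining term is $O(K_S\nu_*)$, and there are at most $1+\log_2(B^2/\sigma_*^2)\lesssim\log\kappa_0$ of them.
\end{itemize}
Taking $\eps=B/T+\sigma_*\sqrt{K_Sd\Lambda/T}$ gives the first bound in the minimum. Taking $\eps=\max\{B/T,\Delta_{\min}/8\}$ gives the second, because the term $9T\eps$ is then either $9B$ or absent.

\step{Step 4: Proof of Corollary~\ref{cor:compact}.}
We have $|\rho^\top\nabla\mu(z)v|\le B\,\osc(v)/4$, so $f$ is $BS$-Lipschitz. The net therefore contains an action of gap at most $B/T$, which settles the case of a one-point net. By comparing volumes, the net has at most $(1+2ST)^d$ points. This gives the new value of $\Lambda$, and Step~3 gives the first bound.

The compact sets $\X_u$ decrease to $\X_*$ as $u\downarrow0$. By continuity, $V(u)\to\Keff(\X_*)\sigma_*^2$. Choose $u_0$ with $V(u_0)\le2\Keff(\X_*)\sigma_*^2$. The sum in \eqref{eq:master} is then $O(\Keff(\X_*)\sigma_*^2/\eps+K_SB^2/u_0)$. Taking $\eps=B/T+\sigma_*\sqrt{\Keff(\X_*)d\Lambda/T}$ gives the second bound.\qed

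\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:price}}\label{app:lower}

Auxiliary notation in this appendix is independent of Appendix~\ref{app:upper}. We use two classical results.
\begin{itemize}
\item If a density on $\R^s$ is a log-concave function times $e^{-s\|v\|_2^2/2}$, then $\mathrm{Var}\langle v,a\rangle\le1/s$ for every unit vector $a$ \citep{bl}.
\item For $M$ independent samples and a class of sets of VC dimension $V\ge1$, the expected largest deviation between empirical and true probabilities is at most $\cste\sqrt{V/M}$ \citep[Theorem~8.3.23]{vershynin}.
\end{itemize}

\subsection{Construction}

\paragraph{Sizes}
Let $m\ge1$ be the largest integer with $2m+1\le K$ and $10^4m\log^2m\le S^2$. Then $m\asymp K_S$. Put
\[
\alpha=20\log m,\qquad s=\lfloor d/2\rfloor-1,\qquad M=\lceil N^{10^{-6}}\rceil,\qquad\D'=ms\log M\asymp\D .
\]
With a large enough constant in \eqref{eq:range}, $s$ and $M$ exceed any given universal constant, and
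\[
M\ge\max\{m,s^8\},\qquad mM+1\le N,\qquad3mMe^{-s/20000}\le1/100 .
\]
Choose unit vectors $u_1,\dots,u_m\in\R^s$ with pairwise inner products at most $1/2$. Random vectors work, since each pair fails with probability at most $e^{-s/8}$. The weights $w_{ij}=e^{\alpha\langle u_i,u_j\rangle}$ satisfy
\begin{equation}\label{eq:cross}
w_{jj}=e^\alpha,\qquad\sum_{i\ne j}w_{ij}\le(m-1)m^{-10}e^\alpha\le e^\alpha/500 .
\end{equation}

\paragraph{Codebook}
Let $\pi$ be the law $\mathcal N(0,I_s/s)$ conditioned on $\|v\|_2\le2$, an event of probability at least $3/4$. There are \emph{codewords} $c_1,\dots,c_M$, with norms in $[1/2,2]$, such that every polynomial $P$ of degree at most two satisfies
\begin{equation}\label{eq:code}
\Big|\frac1M\#\{i:P(c_i)>0\}-\pi(P>0)\Big|\le\frac{M^{-1/4}}{100}.
\end{equation}
Indeed, draw them independently from $\pi$. Each norm is below $1/2$ with probability at most $2e^{-s/4}$. The sets $\{P>0\}$ have VC dimension at most $(s+1)(s+2)/2$, so the expected largest deviation is $O(s/\sqrt M)=O(M^{-3/8})$. Both requirements thus hold with positive probability.

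Let $\mathcal C=\{c_i/\|c_i\|_2:i\le M\}$. Call $v$ \emph{flat} if $|\langle v,a\rangle|\le1/100$ for all $a\in\mathcal C$. By the Gaussian tail bound, $m$ independent draws from $\pi$ are all flat with probability at least $1-3mMe^{-s/20000}\ge0.99$.

\paragraph{Actions and rewards}
There is one \emph{safe} action $x_0$, and there are $m$ groups of \emph{risky} actions:
\[
x_0=\tfrac1{\sqrt3}(1,1,u_1,0),\qquad x_{j,a}=\tfrac1{\sqrt3}(1,0,u_j,a)\quad(j\in[m],\ a\in\mathcal C).
\]
We append a zero coordinate if $d$ is odd. For $i\in[m]$, the outcomes $(i,+)$ and $(i,-)$ pay $1$ and $0$. The other $K-2m$ outcomes pay $1/2$, and we call one of them $\circ$. Thus $R^2\asymp K$.

\paragraph{Parameters}
Fix $b,b'\in[0,S/4]$ and set
\[
Z=2e^\alpha+e^b+K-2m-1,\qquad Z'=Z-e^b+e^{b+b'},\qquad q=\frac{2e^\alpha}Z,\qquad q'=\frac{2e^\alpha}{Z'}.
\]
Define $\bar\kappa(b)=K/q$. For $b=0$ we have $q\ge2/K$, so $\bar\kappa(0)\le K^2$. Also $\bar\kappa(S/4)\ge e^{S/4}/m^{20}\gtrsim e^{S/5}$. Let
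\begin{equation}\label{eq:gamma}
0<\gamma\le\min\Big\{\frac1{2\sqrt{\D'}},\ \frac{q'}{3q}\Big\},\qquad g=q\gamma/2 .
\end{equation}
In particular, $\gamma\le1/100$ and $m\gamma^2\le1/200$. Given $v_1,\dots,v_m\in\R^s$ of norm at most $2$ and $\zeta\in[0,1/10]$, the nonzero rows of the parameter are
\[
\theta_{(i,\pm)}=\sqrt3\,\big(0,\ \pm\zeta\mathbf 1[i=1],\ \alpha u_i,\ \pm\gamma v_i\big),\qquad\theta_\circ=\sqrt3\,(b,b',0,0).
\]
Its squared norm is at most $3(b^2+b'^2)+6\zeta^2+6m\alpha^2+24m\gamma^2\le S^2$.

By \eqref{eq:cross}, the softmax normaliser $Z_x$ lies in $[Z,1.01Z]$ at a risky action and in $[Z',1.01Z']$ at $x_0$. The mean rewards are
\[
f(x_{j,a})=\frac12+\frac1{Z_{x_{j,a}}}\sum_iw_{ij}\sinh(\gamma\langle v_i,a\rangle),\qquad f(x_0)=\frac12+\frac{e^\alpha\sinh\zeta}{Z_{x_0}}.
\]
At $\zeta=1/10$ we have $f(x_0)-\frac12\ge q'/21\ge g/4$. By continuity, we can fix $\zeta$ so that $f(x_0)=\frac12+g/4$. Neither $\zeta$ nor the outcome law of $x_0$ depends on the $v_i$.

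\paragraph{Null and planted instances}
An instance is \emph{null} if all $v_i$ are flat. It is \emph{planted at $j$} if $v_j$ is a codeword and the other $v_i$ are flat. The formula for $f$ and \eqref{eq:cross} give $|f-\frac12|\le2.1g$ for every action, and the following.
\begin{itemize}
\item In a null instance, every risky action has $|f-\frac12|\le g/50$. So $x_0$ is optimal and every risky action has gap at least $g/5$.
\item In an instance planted at $j$, the risky actions outside group $j$ have $|f-\frac12|\le g/50$. The action $x_{j,a}$ with $a=v_j/\|v_j\|_2$ has $f\ge\frac12+0.49g$. So every action outside group $j$, including $x_0$, has gap at least $g/5$.
\end{itemize}
Next, $\sigma^2(x)=\frac14\pr(\rho_y\ne\frac12\mid x)-(f(x)-\frac12)^2$. The probability lies in $[q,1.01q]$ for risky actions and in $[q',1.01q']$ for $x_0$. Hence $\sigma^2(x_{j,a})/q$ and $\sigma^2(x_0)/q'$ lie in $[0.24,0.26]$. Since $q'\le q$,
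\begin{equation}\label{eq:var}
\begin{aligned}
\text{planted:}&\quad\sigma_*^2\in[0.24q,\,0.26q],&&\nu_*=0;\\
\text{null:}&\quad\sigma_*^2\in[0.24q',\,0.26q'],&&\nu_*\le3/\gamma,\ \text{ and }\nu_*=0\text{ if }b'=0 .
\end{aligned}
\end{equation}

\subsection{A Dichotomy}

\begin{proposition}\label{prop:dich}
Assume \eqref{eq:gamma} and $n:=s\log M/(100\gamma^2)\le qT/2$. For every algorithm, either some null instance has $\E\,\Reg_T\ge\D'/(2500\gamma)$, or some planted instance has $\E\,\Reg_T\ge qT\gamma/60$.
\end{proposition}

\begin{proof}
Under $\pr_0$, the $v_i$ are independent with law $\pi$. Under $\pr_j$, the vector $v_j$ is instead a uniformly chosen codeword. Define the \emph{exposure} of group $j$ by $e_j(x_{i,a})=2w_{ji}/Z$ and $e_j(x_0)=0$. Then $e_j(x_{j,a})=q$ and $\sum_je_j(x)\le1.01q$. Let $F_j$ be the event $\sum_{t\le T}e_j(x_t)\le n$. The main task is to prove
\begin{equation}\label{eq:transfer}
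\pr_j(F_j)\ge0.9\,\pr_0(F_j)-0.1 .
\end{equation}
It suffices to do so conditionally on $(v_i)_{i\ne j}$ and on the random seed of the algorithm.

\step{Step 1: The stopped likelihood.}
Stop the interaction when the chosen action would take the total exposure of group $j$ above $n$, before its outcome is observed. If this never happens, stop after round $T$. The sequence $\tau$ of observed outcomes determines whether $F_j$ occurs. When $v_j=v$, the probability of $\tau$ is
\[
L_\tau(v)=L_\tau(0)\exp\sum_t\Big(\eta_t\gamma\langle v,a_t\rangle-A_t(\gamma\langle v,a_t\rangle)\Big),\qquad A_t(u)=\log\big(1+\beta_t(\cosh u-1)\big).
\]
The sum runs over the observed rounds with a risky action, whose last block is $a_t/\sqrt3$. We set $\eta_t=\pm1$ if $y_t=(j,\pm)$ and $\eta_t=0$ otherwise. The number $\beta_t\le e_j(x_t)$ is the probability of the pair $(j,\pm)$ when $v_j=0$. Thus $\sum_t\beta_t\le n$. Each $A_t$ is a log-moment generating function, hence convex. For $|u|\le1$,
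\begin{equation}\label{eq:A}
A_t''(u)\le2\beta_t,\qquad|A_t(u)-\beta_tu^2/2|\le\beta_tu^4 .
\end{equation}
Write $\bar L_\tau=\int L_\tau\,d\pi$.

\step{Step 2: The learner gains little information.}
Work under $\pr_0$ and let $\iota=\log(L_\tau(v_j)/\bar L_\tau)$. Its mean is the mutual information between $v_j$ and $\tau$, which we bound by the chain rule. Given the past, the information in $y_t$ is at most the average Kullback--Leibler divergence from the law of $y_t$ under $v_j$ to its law under the posterior mean of $v_j$. This divergence is a Bregman divergence of $A_t$. By \eqref{eq:A}, its average is at most $\beta_t\gamma^2\,\mathrm{Var}(\langle v_j,a_t\rangle\mid\text{past})$.

The likelihood and the indicator of the ball are log-concave. By the Brascamp--Lieb inequality, the posterior variance is therefore at most $1/s$. Summing over rounds gives
\[
\E\iota\le n\gamma^2/s=(\log M)/100 .
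\]
Since $\E e^{-\iota}=1$, the negative part of $\iota$ has mean at most $1$. Markov's inequality yields
\begin{equation}\label{eq:info}
\pr_0\big(L_\tau(v_j)>M^{1/4}\bar L_\tau\big)\le\frac{4(\E\iota+1)}{\log M}\le0.1 .
\end{equation}

\step{Step 3: The codebook imitates the prior.}
Fix $\tau$. By \eqref{eq:A} and \eqref{eq:gamma}, on the ball of radius $2$ the function $\log L_\tau$ is within $16n\gamma^4\le0.04$ of a polynomial of degree at most two. So there is a function $\tilde L$, the exponential of such a polynomial, with $0.9L_\tau\le\tilde L\le L_\tau$ on the ball.

Let $C=M^{1/4}\bar L_\tau$. Apply \eqref{eq:code} to the sets $\{\tilde L>u\}$ and integrate over $u\in(0,C)$. This gives
\begin{align*}
\frac1M\sum_iL_\tau(c_i)\ge\frac1M\sum_i\min\{\tilde L(c_i),C\}
&\ge\int\min\{\tilde L,C\}\,d\pi-\frac{\bar L_\tau}{100}\\
&\ge0.9\int L_\tau\mathbf 1[L_\tau\le C]\,d\pi-\frac{\bar L_\tau}{100}.
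\end{align*}
Sum over the sequences $\tau$ for which $F_j$ occurs and use \eqref{eq:info}. We obtain $\pr_j(F_j)\ge0.9(\pr_0(F_j)-0.1)-0.01$, which is \eqref{eq:transfer}.

\step{Step 4: The two cases.}
Suppose first that $\pr_0(F_j)<1/2$ for all $j$. For each $j$, with $\pr_0$-probability at least $0.49$, the instance is null and the exposure of group $j$ exceeds $n$. On a null instance, a risky play adds at most $1.01q$ to the total exposure and costs at least $q\gamma/10$. Hence
\[
\E_0\big[\Reg_T\mathbf 1[\text{null}]\big]\ge\frac{0.49mn}{1.01q}\cdot\frac{q\gamma}{10}\ge\frac{\D'}{2500\gamma},
\]
and some null instance has at least this expected regret.

Otherwise $\pr_0(F_j)\ge1/2$ for some $j$, and \eqref{eq:transfer} gives $\pr_j(F_j)\ge0.35$. With $\pr_j$-probability at least $0.34$, the instance is planted at $j$ and $F_j$ occurs. Group $j$ is then played at most $n/q\le T/2$ times, so the regret is at least $qT\gamma/20$. Some planted instance therefore has expected regret at least $qT\gamma/60$.
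\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $b'=0$, so that $q'=q$, and let $\gamma=\sqrt{\D'/(qT)}$. The assumption on $T$ gives $T\ge4\D'^2/q$, so \eqref{eq:gamma} holds. Also $n=qT/(100m)\le qT/2$. In both cases of Proposition~\ref{prop:dich}, we obtain an instance with
\[
\E\,\Reg_T\ge\sqrt{q\D'T}/2500 .
\]
By \eqref{eq:var}, this instance has $\nu_*=0$ and $R^2/\kappa_*\asymp q$. So $\kappa_*\asymp\bar\kappa(b)$, and the bound in expectation follows. All gaps are at most $5g$, so $\Reg_T\le2.5\sqrt{q\D'T}$ always. The regret therefore exceeds half of the displayed lower bound with probability at least a universal constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Take $b=0$ and $b'=S/4$. Then $q\ge2/K$ and $Z\le3K^{20}$. Since $S\ge\cste\log K$,
\[
e^{S/5}\le q/q'=Z'/Z\le e^{S/4}.
\]
Let $\chi=e^{S/25}\sqrt\D$ and $\gamma=60\chi/\sqrt{qT}$. From $T\ge e^S\D^2$ we get $\gamma\le60\sqrt{K/\D}\,e^{-0.46S}$, so \eqref{eq:gamma} holds. Also $n\le qT/2$, because $s\log M\le\chi^2$.

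On planted instances, the hypothesis and \eqref{eq:var} bound the expected regret by $\chi\sqrt{0.26qT}<qT\gamma/60$. So the first case of Proposition~\ref{prop:dich} occurs. The hypothesis on that null instance gives
\[
\frac{\D'}{2500\gamma}\le\chi\sqrt{0.26q'T}+\frac{3A}\gamma .
\]
Multiplying by $\gamma$,
\[
3A\ge\frac{\D'}{2500}-31\chi^2\sqrt{q'/q}\ge\frac{\D'}{2500}-31e^{-S/50}\D .
\]
Since $\D'\asymp\D$ and $S\ge\cste\log K$, the right-hand side is at least a universal constant times $\D$.
\end{proof}

\end{document}
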